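# Dimension reduction for the conditional tail index without a uniform second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Pareto-type response whose tail index depends on $d\ge2$ covariates through a single linear index. The rates known to us for this model rely on a second-order condition that is uniform in the covariates, and we determine what happens without this uniformity. Assume a regular design on a cube, a non-degenerate link, and a local tail exponent that is $s$-Hölder in the covariates. Suppose that the second-order condition of order $\beta$ holds with a constant $K(x)$ whose $r$-th moment is bounded. The minimax rate for the index direction from $m$ observations is then $m^{-\kappa}$, up to logarithms, where

$$\frac1\kappa=2+\frac1\beta+\min\Big\{\frac ds,\ \frac{(1-r)_+\,d}{\beta r(2s+d)}\Big\}.$$

The rate is free of the dimension exactly when $r\ge1$. For small $r$ it is the rate of fully nonparametric estimation. For a fixed distribution, a null set of covariate values decides between these two extremes. The best exponent is $(2+1/\beta+d/s)^{-1}$ if $K$ is assumed finite almost everywhere, and $(2+1/\beta)^{-1}$ if it is assumed finite everywhere, even with no bound. One estimator, which needs no threshold or bandwidth from the user, attains every exponent below the latter.

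**Key words:** Curse of dimensionality; Tail index regression; Single-index model; Minimax rate; Baire category.

**Short title:** Tail index regression without uniformity

## 1 Introduction

The conditional tail index $\gamma(x)$ describes how covariates change the heaviness of a tail. Local estimators, such as those of Beirlant and Goegebeur (2004) and Daouia et al. (2011), use the largest responses among the observations with covariates near $x$. Suppose that there are $m$ observations, that the smoothness in $x\in\mathbb R^d$ is $s$, and that the Pareto approximation has an error of order $p^\beta$ at exceedance probability $p$. Balancing the errors gives the rate $m^{-1/(2+1/\beta+d/s)}$. Without covariates, the optimal rate is $m^{-1/(2+1/\beta)}$ (Hall and Welsh, 1984). The term $d/s$ is the curse of dimensionality.

Hambuckers, Heuchenne and Lopez (2016) proposed to remove this term by assuming that the tail index, and nothing else, is a function of $\theta_0^Tx$. They estimate $\theta_0$ at the parametric rate in the number of exceedances. Their Assumption 15 requires a given threshold function that makes the approximation error negligible uniformly in $x$. Yoshida (2022) works in a uniform Hall class and obtains the exponent $(2+1/\beta)^{-1}$, with $\beta$ equal to its least favorable value over the covariates. Uniform conditions also appear in Wang and Tsai (2009), and recently in Li and Peng (2026) and Yang (2026). Related forms of dimension reduction are studied by Gardes (2018) and Gardes and Podgorny (2025).

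A uniform second-order condition restricts a function of $d$ variables about which the single-index assumption says nothing. It is therefore unclear which of the two assumptions removes the curse. We settle this question for a fixed dimension, a regular design on a cube and a non-degenerate link. Let $K(x)$ be the constant in the second-order condition at $x$.

* For Hölder smooth local tail exponents, we find the minimax rate for $\theta_0$, up to logarithms, under a bound on the $r$-th moment of $K(X)$. A first moment is as good as a uniform bound. Below $r=1$ the dimension reappears, and below an explicit $r_0>0$ the whole term $d/s$ is back. The same happens if $K$ is bounded outside an unknown set of small probability. The lower bounds hold with a known linear link.
* In the same smooth class, the best exponent that can be guaranteed for each fixed distribution is $(2+1/\beta+d/s)^{-1}$ if $K$ is finite almost everywhere. It is $(2+1/\beta)^{-1}$ if $K$ is finite everywhere.
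* The last upper bound needs only continuity in $x$ and a continuously differentiable link. It is governed by the best $\beta$ that holds on a non-meagre set where the link is not flat. If the local tail exponent is Lipschitz and $K$ is finite everywhere, then $\gamma(x)$ can also be estimated at each interior point with any exponent below $(3+1/\beta)^{-1}$, the value for one covariate.

Several of our tools are classical. The estimators use pairwise differences (Honoré and Powell, 1994), clipping (Huber, 1964) and intersections of confidence sets (Lepski, 1990). The lower bound uses priors with matching moments, as in Lepski et al. (1999), and a passage to a fixed distribution in the spirit of Antos et al. (2000). Eliminating closed hypotheses from a countable list goes back to Cover (1973) and Dembo and Peres (1994). The use of Baire's theorem is that of the uniform boundedness principle (Oxtoby, 1980).

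Section 2 introduces the model and the statistic on which our estimators of $\theta_0$ are built. Section 3 states the results, Section 4 describes the estimators, and Section 5 concludes. All proofs are in the Appendix.

## 2 Single-index Pareto-type regression

We define the model in Section 2.1 and the second-order constant in Section 2.2. Section 2.3 explains how a candidate direction is checked against the data.

### 2.1 The model

We observe independent copies $(X_i,Z_i)_{1\le i\le m}$ of $(X,Z)$, with $X\in\mathcal X=[0,1]^d$, $d\ge2$ and $Z>0$. For every $x\in\mathcal X$,

$$1-F(z|x)=z^{-\alpha(x)}\delta(z|x),\qquad \alpha(x)=\frac1{\gamma(x)}=g(\theta_0^Tx),\tag{2.1}$$

where $\delta(\cdot|x)$ is slowly varying, $\|\theta_0\|=1$, and $g$ is unknown. The sign of $\theta_0$ is not identified, so we use the loss $\ell(v,\theta_0)=\{1-(v^T\theta_0)^2\}^{1/2}$.

Write $\Lambda=\log m$, $Y=\log Z$ and $S(y|x)=\mathbb P(Y>y|X=x)$. Let

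$$\mu_y(x)=\mathbb P(Y\le y+1\mid Y>y,X=x),\qquad \mu_\infty(x)=1-e^{-\alpha(x)}.$$

By (2.1), $\mu_y(x)\to\mu_\infty(x)$ as $y\to\infty$.

### 2.2 The second-order constant

Let $\mathcal G_\beta$ be the set of points $x$ at which

$$\frac{\delta(ez|x)}{\delta(z|x)}=1+O\big(z^{-\beta\alpha(x)}\big),\qquad z\to\infty.$$

The implied constant may depend on $x$ in any way. Assumption 14 of Hambuckers et al. (2016), with $c(x)\ne0$, gives $x\in\mathcal G_\beta$ for every $\beta<|\rho(x)|\gamma(x)$; see Goldie and Smith (1987).

For minimax statements we use the representation

$$S(y|x)=\exp\Big(-\int_0^y\lambda(x,t)\,dt\Big),\qquad \lim_{y\to\infty}\lambda(x,y)=\alpha(x).\tag{2.2}$$

We call $\lambda$ the local tail exponent. The second-order constant is

$$K_\beta(x)=\sup_{y\ge0}\frac{|\lambda(x,y)-\alpha(x)|}{S(y|x)^\beta}\in[0,\infty].$$

If $K_\beta(x)<\infty$, then $S(y|x)\asymp e^{-\alpha(x)y}$ and $x\in\mathcal G_\beta$. For example, if $Z-1$ is Generalized Pareto with parameters $\gamma(x)$ and $\sigma(x)$, then $K_\beta(x)<\infty$ for $\beta\le\gamma(x)$.

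### 2.3 Matched comparisons

If $v=\theta_0$, two points with nearly the same value of $v^Tx$ have nearly the same tail index. We check this by comparing exceedances in pairs.

Let $V_m$ be a $1/m$-net of the unit sphere with $O(m^{d-1})$ points. For each $v\in V_m$, fix an orthonormal basis $e_1,\dots,e_{d-1}$ of $v^\perp$. Take a cube $Q\subset\mathcal X$ with center $x_Q$ and side $w$, a threshold $u$, and an accuracy $\varepsilon$. Put $J=\lceil1/\varepsilon\rceil$ and $h=w/(8J)$.

For $i\le d-1$ and $1\le j\le J$, let $A_j^\pm$ be the set of $x$ such that $x-x_Q$ has

* its $v$-coordinate in $[(j-1)h,jh)$,
* its $e_i$-coordinate in $\pm[w/8,w/4]$,
* its other coordinates in $[-w/(16d),w/(16d)]$.

For given $(v,i)$, these $2J$ boxes are disjoint subsets of $Q$. Each has volume $c_dw^d/J$, where $c_d$ depends only on $d$.

An exceedance is an observation with $Y>u$, and we record $W=\mathbf 1_{Y\le u+1}$ for it. For $n\le J$, pair the $n$-th exceedance in $A_j^+$ with the $n$-th exceedance in $A_j^-$, in the order of the sample. Each pair $(x,W,x',W')$ receives a score $D$. The *plain score* is $D=W-W'$. Given a pilot estimate $\hat\mu$ of $\mu_u$ and $\Delta\in(0,1]$, the *clipped score* is

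$$D=\begin{cases}W-W'&\text{if }|\hat\mu(x)-\hat\mu(x')|\le2\Delta,\\ \Delta\,\mathrm{sign}\{\hat\mu(x)-\hat\mu(x')\}&\text{otherwise.}\end{cases}\tag{2.3}$$

Let $T_{v,i}$ be the average of the $J^2$ scores. We set it to zero if some box holds fewer than $J$ exceedances. Finally, $T_Q(v)=\max_i|T_{v,i}|$.

## 3 Asymptotic properties

Section 3.1 gives the minimax rate, and Section 3.2 gives the rates for a fixed distribution.

### 3.1 Minimax rate

**Assumptions on the model.**

**Assumption 1** *The density $f$ of $X$ is bounded away from zero on $\mathcal X$. For each $z$, the map $x\mapsto F(z|x)$ is continuous. Model (2.1) holds at every $x$, and $g$ is positive, continuously differentiable and non-constant on $\theta_0^T\mathcal X$.*

For $s>0$, let $\underline s$ be the largest integer smaller than $s$. The norm $\|\cdot\|_s$ is the largest of the supremum norms of the derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder seminorms of those of order $\underline s$.

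**Assumption 2** *Representation (2.2) holds with $\lambda$ continuous, and for a constant $R\ge4$:*

*i) $f$ and $\lambda$ take their values in $[1/R,R]$;*

*ii) $\sup_y\|\lambda(\cdot,y)\|_s\le R$;*

*iii) $|g'|\le R$, and $|g'(\theta_0^Tx)|\ge1/R$ on some cube of side $1/R$ in $\mathcal X$.*

**Assumption on the second-order constant.**

**Assumption 3** *For given $\beta,M>0$ and $r\in(0,\infty]$, we have $\|K_\beta(X)\|_{L^r}\le M$. For $r=0$, the condition is $\mathbb P(K_\beta(X)>M)\le\eta$, for a given $\eta>0$.*

Let $\mathcal P_r$ be the class of distributions satisfying Assumptions 1 to 3. The usual uniform condition is the case $r=\infty$. Put $r_0=s/\{s+\beta(2s+d)\}$ and define $\kappa$ by

$$\frac1\kappa=2+\frac1\beta+\begin{cases}0&\text{if }r\ge1,\\[1mm] \dfrac{(1-r)d}{\beta r(2s+d)}&\text{if }r_0<r<1,\\[3mm] d/s&\text{if }0\le r\le r_0.\end{cases}\tag{3.1}$$

**Theorem 3.1** *Let $r\in[0,\infty]$. If $r=0$, suppose that $\eta\le\eta_0$, for a constant $\eta_0(d,s,R)>0$. There is $A<\infty$ such that the following hold.*

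*i) The estimator $\hat\theta$ of Section 4.1, which depends only on $(d,s,\beta,r)$, satisfies*

$$\sup_{P\in\mathcal P_r}P\big(\ell(\hat\theta,\theta_0)>m^{-\kappa}\Lambda^{A}\big)\to0.$$

*ii) With the infimum taken over all estimators,*

$$\liminf_{m\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_r}P\big(\ell(\tilde\theta,\theta_0)>m^{-\kappa}\Lambda^{-A}\big)\ge\frac13.$$

*Part ii) remains true if $X$ is uniform, $g(t)=2+t$ is known, and every conditional tail is exactly Pareto above some finite level depending on $P$.*

Here is a heuristic reading of (3.1) for $r<1$. A departure of $\lambda$ from $\alpha$ of height $\Delta$ extends over a region of diameter $\Delta^{1/s}$. At exceedance probability $p$, it can be located only if $mp\,\Delta^{2+d/s}\gg1$. The departures that cannot be located contribute a bias of order $\Delta^{1-r}p^{\beta r}$. Balancing this bias with $(mp)^{-1/2}$ gives the middle line. Stopping at $p^\beta=\Delta$ gives the last line.

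For $d=5$ and $s=\beta=1$, the exponent $\kappa$ equals $1/3$ when $r\ge1$, $7/26$ when $r=1/2$, and $1/8$ when $r\le1/8$.

### 3.2 Rates for a fixed distribution

The slow rates are not an effect of letting the distribution change with $m$. Let $x^*$ be the center of $\mathcal X$.

**Theorem 3.2** *Let $r\in[0,\infty]$. There is $A<\infty$ such that, for every sequence of estimators $\tilde\theta_m$, some $P\in\mathcal P_r$ satisfies*

$$\limsup_{m\to\infty}P\big(\ell(\tilde\theta_m,\theta_0)>m^{-\kappa}\Lambda^{-A}\big)\ge\frac13.$$

*The same holds for the absolute error of any sequence of estimators of $\gamma(x^*)$. One can take $X$ uniform, $g(t)=2+t$, $K_\beta(x^*)\le M$, and $\lambda$ infinitely differentiable with $\lambda(\cdot,y)\to\alpha$ uniformly.*

The pilot estimator of Section 4.1 makes no use of the index structure. With the tuning for $r\le r_0$, it estimates $\gamma(x)$ with exponent $(2+1/\beta+d/s)^{-1}$ wherever $K_\beta(x)<\infty$. So for $r\le r_0$, the single-index assumption does not improve the exponent for $\gamma(x^*)$ at all.

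The next result goes in the opposite direction. Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, a non-empty open subset of $\mathcal X$ is not meagre.

**Theorem 3.3** *Let $\check\theta$ be the estimator of Section 4.2, which uses no parameter of the model. Suppose that Assumption 1 holds and that $\mathcal G_\beta\cap\{x:g'(\theta_0^Tx)\ne0\}$ is not meagre. Then, for every $\kappa'<(2+1/\beta)^{-1}$,*

$$\ell(\check\theta,\theta_0)=O(m^{-\kappa'})\quad\text{almost surely.}$$

For example, take the Burr model $1-F(z|x)=(1+z^{\beta(x)\alpha(x)})^{-1/\beta(x)}$, with $\beta(\cdot)$ positive and continuous. The rate in Yoshida (2022) is set by the minimum of $\beta(x)$. The rate in Theorem 3.3 is set by its supremum over $\{x:g'(\theta_0^Tx)\ne0\}$, and the estimator does not need to know where $\beta(x)$ is large.

**Theorem 3.4** *Suppose that Assumptions 1 and 2 hold with $s=1$, and that $\mathcal G_\beta=\mathcal X$. Fix $0<\kappa'<(3+1/\beta)^{-1}$. For every interior point $x_0$ of $\mathcal X$, the estimator of Section 4.3, which depends only on $\kappa'$, satisfies*

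$$\check\gamma(x_0)-\gamma(x_0)=O(m^{-\kappa'}\Lambda)\quad\text{almost surely.}$$

Define the *best exponent* of a class as the supremum of the $\kappa'$ for which one estimator has $\ell(\tilde\theta_m,\theta_0)=O_P(m^{-\kappa'})$ under each distribution of the class.

**Corollary 3.5** *Among the distributions satisfying Assumptions 1 and 2, the best exponent is*

*i) $(2+1/\beta+d/s)^{-1}$ for the class in which $K_\beta(x)<\infty$ for almost every $x$;*

*ii) $(2+1/\beta)^{-1}$ for the class in which $K_\beta(x)<\infty$ for every $x$.*

Indeed, each distribution in i) belongs to $\mathcal P_0$ for some $M$, and $\hat\theta$ does not depend on $M$. So i) follows from Theorem 3.1 with $r=0$ and Theorem 3.2 with $r=r_0$. Part ii) follows from Theorem 3.3 and Theorem 3.2 with $r=\infty$. By the last sentence of Theorem 3.1, the rate in ii) cannot hold uniformly over that class.

## 4 Construction of the estimators

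### 4.1 The minimax estimator

Let $q=2+d/s$, $s_1=\min(s,1)$ and $a=1+d/(2s_1)$. Take $(\nu,\omega)=(1/\beta,1)$ if $r\le r_0$, and $(\nu,\omega)=(1/\kappa-2,\,2/q)$ otherwise. Set

$$p=m^{-\kappa\nu},\qquad\varepsilon=m^{-\kappa}\Lambda^a,\qquad\Delta=m^{-\kappa\omega}\Lambda^{a+2}.$$

Divide $\mathcal X$ into cubes $Q$ of side $w=1/\lceil\Lambda^{1/s_1}\rceil$, and split the sample into three equal parts.

**Step 1:** On the first part, let $u_Q$ be the smallest integer exceeded by $Y$ for at most a proportion $p$ of the observations in $Q$.

**Step 2:** Divide each $Q$ into subcubes whose side $\varrho$ is within a factor 2 of $(\Delta/\Lambda)^{1/s}$. On the second part, fit a polynomial of degree $\underline s$ by least squares to the $W$'s of the exceedances in each subcube. This defines $\hat\mu$.

**Step 3:** On the third part, compute $T_Q$ with threshold $u_Q$ and the clipped score. Let $\hat\theta$ minimize $\sum_QT_Q(v)$ over $V_m$.

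### 4.2 An estimator without tuning parameters

Call a closed cube in $\mathcal X$ rational if its vertices are. For such a cube $Q'$ and an integer $y\ge0$, put

$$\bar\mu_y(Q')=\mathbb P(Y\le y+1\mid Y>y,X\in Q').$$

We estimate it by the proportion among the $n$ exceedances of $y$ in $Q'$. We attach to this estimate the margin $(3\Lambda/n)^{1/2}$, which is infinite if $n=0$.

A *claim* consists of a rational cube $Q$, an integer $N$, and rationals $b>0$ and $\kappa'\in(0,1/2)$. It is *true* if

$$|\bar\mu_y(Q')-\bar\mu_{y'}(Q')|\le N\big(e^{-by}+\operatorname{diam}Q'\big)\tag{4.1}$$

for all rational cubes $Q'\subset Q$ and all integers $0\le y\le y'$. Enumerate the claims and the triples $(Q',y,y')$ once and for all.

**Step 1:** Among the first $m$ claims, discard a claim if one of the first $m$ triples with $Q'\subset Q$ violates the empirical version of (4.1) by more than the sum of the two margins.

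**Step 2:** For each remaining claim, compute $T_Q$ with the plain score, $\varepsilon=m^{-\kappa'}$ and $u=\lceil\kappa'\Lambda/b\rceil$. Its acceptance set is $\{v\in V_m:T_Q(v)\le2\varepsilon\Lambda\}$.

**Step 3:** Starting from $V_m$, intersect the acceptance sets in order, and stop just before the intersection becomes empty. Let $\check\theta$ be its first element.

### 4.3 Estimation of the tail index

Compute $\check\theta$ from the observations with odd indices, and use the others for what follows. Put $\varepsilon=m^{-\kappa'}$, $H(x)=|\theta_0^T(x-x_0)|$ and $\check H(x)=|\check\theta^T(x-x_0)|$.

A claim is now a triple $(Q,N,b)$. It is true if (4.1) holds with $N\max_{Q'}H$ added to the right-hand side. Discard claims as in Step 1 of Section 4.2, with $\check H+\varepsilon$ in place of $H$.

Select the first remaining claim whose slab $\{x\in Q:\check H(x)\le\varepsilon\}$ holds at least $\varepsilon^{-2}$ exceedances of $u=\lceil\kappa'\Lambda/b\rceil$. Let $\bar W$ be the average of their $W$'s, and set $\check\gamma(x_0)=-1/\log(1-\bar W)$. If no claim qualifies or $\bar W\in\{0,1\}$, set $\check\gamma(x_0)=1$.

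## 5 Conclusion

A single-index assumption on the tail index does not by itself remove the curse of dimensionality. In the smooth classes considered here, the minimax rate is free of the dimension exactly when the second-order constant has a controlled moment of order at least one. For a fixed distribution, finiteness of this constant at every point is enough, while finiteness at almost every point is not.

We have not identified the exact powers of $\log m$, and we give no limiting distributions. The estimators search over a net of the sphere and were designed to establish what is attainable. We have not studied them numerically. Efficient algorithms, and adaptation to $r$ in Theorem 3.1, remain open.

## 6 Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $m$ and may change from line to line.

### 6.1 A lemma on matched comparisons

Fix $Q$, $u$ and $\Delta\in(0,1]$, and write $[t]=\min(t,\Delta)$ for $t\ge0$. This function is increasing and subadditive. Consider a non-random score with $|D|\le1$, and let $\bar D(x,x')$ be its mean given the covariates of the pair. With $\tau=\mu_u(x)-\mu_u(x')$, we require

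$$\tau\bar D\ge0,\qquad[|\tau|]\le|\bar D|\le3[|\tau|].\tag{6.1}$$

The plain score satisfies (6.1) with $\Delta=1$. The clipped score satisfies it whenever $\sup_Q|\hat\mu-\mu_u|\le\Delta/2$. Indeed, in the first case of (2.3) we have $\bar D=\tau$ and $|\tau|\le3\Delta$. In the second case we have $|\tau|>\Delta$ and $\bar D=\Delta\,\mathrm{sign}\,\tau$.

Let $\Psi=[|\mu_u-\mu_\infty|]$, and let $X_j^\pm$ have the law of $X$ given $X\in A_j^\pm$ and $Y>u$. Let $B$ be an upper bound for $J^{-1}\sum_jE\Psi(X_j^\pm)$ over both signs and all $(v,i)$. Let $v^*$ be a point of $V_m$ nearest to $\theta_0$.

**Lemma 6.1** *Suppose that Assumption 1 and (6.1) hold, that $m^{-1/2}\le\varepsilon\le1/\Lambda$, and that $T_Q$ is computed from at least $m/4$ observations. For $m\ge m_0$, the following hold with probability at least $1-m^{-2}$.*

*i) $T_Q(v^*)\le6B+\varepsilon\Lambda$.*

*ii) If $|g'(\theta_0^Tx)|\ge c_1>0$ on $Q$ and $mw^d\varepsilon^2\inf_QS(u|\cdot)\ge\Lambda$, then for all $v\in V_m$,*

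$$T_Q(v)\ge[c\,w\,\ell(v,\theta_0)]-8B-\varepsilon\Lambda.$$

*The constants $c$ and $m_0$ depend only on $d$, $c_1$, a lower bound on $f$, and upper bounds on $g$ and $|g'|$.*

**Proof.** Extend the sample to an infinite sequence, and let $T^*_{v,i}$ be the statistic computed from it. Then $T_{v,i}$ equals $T^*_{v,i}$ or zero. Since the boxes are disjoint, $T^*_{v,i}$ is an average of $J^2$ independent variables in $[-1,1]$. Its mean is $\bar T_{v,i}=J^{-1}\sum_jE\bar D(X_j^+,X_j^-)$, with $X_j^+$ and $X_j^-$ independent. By Hoeffding's inequality,

$$\max_{v,i}|T^*_{v,i}-\bar T_{v,i}|\le\varepsilon\Lambda/2$$

except with probability $Cm^{d-1}e^{-\Lambda^2/8}$.

Under the conditions of ii), the number of exceedances in each box is binomial with mean at least $cJ\Lambda$, and $J\ge\Lambda$. Chernoff's bound shows that $T_{v,i}=T^*_{v,i}$ for all $(v,i)$, except with probability $Cm^de^{-c\Lambda^2}$.

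For $x\in A_j^+$ and $x'\in A_j^-$, put $\tau_\infty=\mu_\infty(x)-\mu_\infty(x')$ and $\zeta=|\tau-\tau_\infty|$. Then $[\zeta]\le\Psi(x)+\Psi(x')$.

If $v=v^*$, then $|\theta_0^T(x-x')|\le h+\sqrt d/m$, so $|\tau_\infty|\le C\varepsilon$. By (6.1), $|\bar D|\le3(C\varepsilon+[\zeta])$. Hence $|\bar T_{v^*,i}|\le C\varepsilon+6B$, which gives i).

For ii), choose $i$ to maximize $|\theta_0^Te_i|$, so that $|\theta_0^Te_i|\ge\ell(v,\theta_0)/\sqrt d$. The definition of the boxes gives

$$\mathrm{sign}(\theta_0^Te_i)\,\theta_0^T(x-x')\ge|\theta_0^Te_i|\Big(\frac w4-\frac{(d-2)w}{8d}\Big)-h\ge\frac{w\,\ell(v,\theta_0)}{8\sqrt d}-h.$$

If the last expression is not positive, then $w\ell(v,\theta_0)\le C\varepsilon$ and ii) is trivial. Otherwise $\tau_\infty$ has the same sign for all pairs, because $g'$ has constant sign on $\theta_0^TQ$. By symmetry we may assume that

$$\tau_\infty\ge t:=c_2\{w\ell(v,\theta_0)/(8\sqrt d)-h\}>0,$$

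where $c_2$ is a lower bound for $|g'|e^{-g}$ on $\theta_0^TQ$.

If $\tau\ge0$, then $\bar D\ge[\tau]\ge[t]-[\zeta]$. If $\tau<0$, then $\zeta\ge\max(t,|\tau|)$, so $\bar D\ge-3[\zeta]\ge[t]-4[\zeta]$. Therefore $\bar T_{v,i}\ge[t]-8B$. Since $h\le\varepsilon$, this proves ii). ■

### 6.2 Proof of Theorem 3.1 i)

Put $\bar r=\min(r,1)$. For both choices of $(\nu,\omega)$, formula (3.1) gives $0<\omega\le1$ and

$$\nu+2\le1/\kappa,\qquad\nu+\omega q=1/\kappa,\qquad\omega(1-\bar r)+\beta\bar r\nu=1.\tag{6.2}$$

All statements below hold for large $m$, with probability tending to one uniformly over $\mathcal P_r$.

*Thresholds.* Let $\bar S(u)=\mathbb P(Y>u|X\in Q)$. Then $e^{-R}\le\bar S(u+1)/\bar S(u)\le e^{-1/R}$. By (6.2), $mpw^d$ grows like a power of $m$. Apply Chernoff's bound at the last integer with $\bar S\ge2p$ and at the first integer with $\bar S\le p/2$. This gives $\bar S(u_Q)\asymp p$ and $u_Q\le C\Lambda$ for all $Q$.

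By Assumption 2 ii), $\log S(u_Q|\cdot)$ varies by at most $Cu_Qw^{s_1}\le C$ on $Q$. Hence

$$cp\le S(u_Q|x)\le Cp\qquad(x\in Q),\tag{6.3}$$

with constants depending only on $(d,s,R)$.

*Pilot estimator.* The argument is the usual one for piecewise polynomial fits (Stone, 1982). We have $\|\mu_u\|_s\le C$ for every $u$. By (6.2), (6.3) and Chernoff's bound, each subcube holds

$$n\ge c\,mp\varrho^d\ge c\Lambda^4\Delta^{-2}$$

exceedances. Given $n$, their covariates are independent, with a density comparable to the uniform density on the subcube.

Rescale the subcube to unit size. The population Gram matrix of the monomials of degree at most $\underline s$ has its eigenvalues in $[c,C]$. By Hoeffding's inequality, the same holds for the empirical Gram matrix. Moreover, the empirical mean of each monomial times $W-\mu_u$ is at most $\Lambda n^{-1/2}$ in absolute value. These events fail with probability at most $Ce^{-c\Lambda^2}$, and the number of subcubes is polynomial in $m$. The Taylor remainder of $\mu_u$ is $O(\varrho^s)$, so on every $Q$,

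$$|\hat\mu-\mu_{u_Q}|\le C(\varrho^s+\Lambda n^{-1/2})\le C\Delta/\Lambda\le\Delta/2.$$

*Final step.* Condition on the first two parts of the sample, and define $\Psi$ on each cube with its own threshold. By (6.3), Lemma 6.1 applies to $Q$ with $B=Cw^{-d}\int_Q\Psi$. Its condition on the number of exceedances holds because $mp\varepsilon^2w^d\ge c\Lambda^{2a-d/s_1}=c\Lambda^2$.

The cubes on which $|g'(\theta_0^Tx)|\ge1/R$ have total volume at least $(2R)^{-d}$. Sum part ii) of the lemma over these cubes and part i) over all cubes. Since $\sum_QT_Q(\hat\theta)\le\sum_QT_Q(v^*)$ and $T_Q\ge0$, we get

$$\min\{c\,w\,\ell(\hat\theta,\theta_0),\Delta\}\le C_1\Big(\int_{\mathcal X}\Psi+\varepsilon\Lambda\Big),\tag{6.4}$$

with $C_1=C_1(d,s,R)$. Note that $\varepsilon\Lambda\le\Delta/\Lambda$. Also,

$$|\mu_u(x)-\mu_\infty(x)|\le\int_u^{u+1}|\lambda(x,y)-\alpha(x)|\,dy\le K_\beta(x)S(u|x)^\beta,$$

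so $\Psi\le\min(CK_\beta p^\beta,\Delta)$. If $r>0$, then (6.2) gives

$$\int\Psi\le C\Delta^{1-\bar r}p^{\beta\bar r}=Cm^{-\kappa}\Lambda^{(a+2)(1-\bar r)}=o(\Delta).$$

If $r=0$, then $\int\Psi\le R\eta\Delta+Cm^{-\kappa}$, and we take $\eta_0=1/(2RC_1)$.

In both cases, the right-hand side of (6.4) is smaller than $\Delta$ and at most $Cm^{-\kappa}\Lambda^{a+2}$. Therefore $\ell(\hat\theta,\theta_0)\le Cm^{-\kappa}\Lambda^{a+2+1/s_1}$. ■

### 6.3 Proofs of Theorem 3.1 ii) and Theorem 3.2

We may assume $r>0$. Indeed, by Markov's inequality, $\mathcal P_0$ contains the class $\mathcal P_{r_0}$ with a smaller $M$, and the two classes have the same $\kappa$.

**Lemma 6.2** *Let $L\ge1$ be an integer and $0<\varepsilon\le\Delta/(2L)$. There are finitely supported probability measures $\pi_0,\pi_1$ on $[-\Delta,\Delta]$ that have the same moments up to order $2L$ and satisfy*

$$\pi_k(\{k\varepsilon\})\ge1-4L^2\varepsilon/\Delta,\qquad k=0,1.$$

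**Proof.** Put $\zeta=L\varepsilon/\Delta\le1/2$. For $|i|\le L$, let $c_i=\prod_{j\ne i,\,|j|\le L}(\zeta-j)/(i-j)$. Lagrange interpolation gives $P(\varepsilon)=\sum_ic_iP(i\Delta/L)$ for every polynomial $P$ of degree at most $2L$. We have $c_0>0$ and, for $i\ne0$,

$$|c_i|=\frac{\zeta\prod_{j=1}^L(j^2-\zeta^2)}{|i-\zeta|\,(L+i)!\,(L-i)!}\le2\zeta.$$

Moving the terms with $c_i<0$ to the left gives two positive measures with the same moments up to order $2L$, and a common mass of at least one. The left one has mass at most $4L\zeta$ outside $\{\varepsilon\}$. The right one has mass at most $4L\zeta$ outside $\{0\}$. Normalize them. ■

For $\varphi\in[0,1/4]$, let $\alpha_\varphi(x)=2+x_1\cos\varphi+x_2\sin\varphi$. This corresponds to $g(t)=2+t$ and $\theta_0=(\cos\varphi,\sin\varphi,0,\dots,0)$. Both $\ell$ and the difference between the values of $\gamma(x^*)$ are comparable to the difference between the angles. By taking the nearest angle, any estimator of $\theta_0$ or $\gamma(x^*)$ yields an estimator of $\varphi$ whose error is at most a constant times larger. It is thus enough to bound the error for $\varphi$ from below.

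Let $\mathcal F$ be the family of distributions with $X$ uniform and $\lambda$ infinitely differentiable, with values in $(1,4)$, such that $\lambda(\cdot,y)=\alpha_\varphi$ for some $\varphi\in[0,1/4)$ and all large $y$. Define

$$\mathcal N(K)=\int_{\mathcal X}K^r+K(x^*)^r\quad(r<1),\qquad\mathcal N(K)=\sup_{\mathcal X}K\quad(r\ge1).$$

This functional is subadditive.

**Proposition 6.3** *There is $a'=a'(d,s,\beta,r)$ with the following property. Put $\varepsilon_m=m^{-\kappa}\Lambda^{-a'}$. Let $P^0\in\mathcal F$ have parameters $(\varphi^0,\lambda^0,K^0_\beta)$, let $\tau>0$, and let $\tilde\varphi_m$ be any estimators. For all large $m$ there is $P\in\mathcal F$ such that*

*i) $\varphi\in\{\varphi^0,\varphi^0+\varepsilon_m\}$, and $\lambda=\lambda^0$ for $y\le1/\tau$;*

*ii) $\sup_y\|\lambda(\cdot,y)-\lambda^0(\cdot,y)\|_s\le\tau$ and $\mathcal N(K_\beta)\le\mathcal N(K^0_\beta)+\tau$;*

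*iii) $P(|\tilde\varphi_m-\varphi|\ge\varepsilon_m/2)\ge2/5$.*

**Proof.** Write $\varepsilon=\varepsilon_m$, so that $m=\varepsilon^{-1/\kappa}\Lambda^{-a'/\kappa}$. In this proof $C$ may depend on $P^0$, and $c'$ denotes exponents that depend only on $(d,s,\beta,r)$.

*Step 1: levels and amplitudes.* Let $l_0=\lfloor\beta^{-1}\log\{1/(\varepsilon\Lambda)\}\rfloor$. If $r\ge1$, put $l_1=l_0-1$. If $r<1$, put $l_1=\lceil\log(m\varepsilon^2\Lambda)\rceil$, which exceeds $l_0$ for large $m$. In both cases $l_1=O(\Lambda)$ and, if $a'$ is large enough,

$$\varepsilon e^{\beta l_0}\le1/\Lambda,\qquad m\varepsilon^2e^{-l_1}\to0.\tag{6.5}$$

When $r\ge1$, all sums over $l_0\le l\le l_1$ below are empty. When $r<1$, define for these levels

$$\Delta_l=(\varepsilon e^{\beta rl}\Lambda^4)^{1/(1-r)},\qquad h_l=(\Lambda^2\Delta_l)^{1/s},\qquad I_l=me^{-l}h_l^d\Delta_l^2.$$

The $\Delta_l$ increase with $l$, and $\Delta_{l_0}\asymp\varepsilon\Lambda^{(4-r)/(1-r)}\ge\varepsilon\Lambda^4$. Formula (3.1) gives

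$$1/\kappa\le1/\beta+q,\qquad\beta r(1/\kappa-2)\le1-2(1-r)/q.$$

The first inequality yields $I_{l_0}\le Cm\varepsilon^{1/\beta+q}\Lambda^{c'}\le C\Lambda^{c'-a'/\kappa}$. The second yields

$$\Delta_{l_1}^{1-r}\le C\varepsilon(m\varepsilon^2)^{\beta r}\Lambda^{c'}\le C\varepsilon^{2(1-r)/q}\Lambda^{c'-a'\beta r/\kappa}.$$

For $a'$ large we thus have $\Delta_{l_1}\le\varepsilon^{2/q}\Lambda^{-d/s}$. Hence $I_{l_1}\le\varepsilon^{-2}\Lambda^{2d/s-1}\Delta_{l_1}^q\le1/\Lambda$. Since $\log I_l$ is affine in $l$, we may fix $a'$ so that, for large $m$,

$$\max_{l_0\le l\le l_1}I_l\le1/\Lambda.\tag{6.6}$$

*Step 2: two priors.* Let $\chi\ge0$ be infinitely differentiable and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(t-l)=1$. For $j\in\mathbb Z^d$, the functions $\phi_{lj}(x)=\prod_i\chi(x_i/h_l-j_i)$ form a partition of unity. We keep those that do not vanish on $\mathcal X$.

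Put $\alpha^k=\alpha_{\varphi^0+k\varepsilon}$ for $k=0,1$, and $\psi=(\alpha^1-\alpha^0)/\varepsilon$. The function $\psi$ is linear with bounded coefficients. Write $t=\alpha^0(x)y$ and define

$$\lambda=\lambda^0+\psi(x)\Big\{\sum_{l=l_0}^{l_1}\chi(t-l)\sum_j\xi_{lj}\phi_{lj}(x)+k\varepsilon\sum_{l>l_1}\chi(t-l)\Big\}.\tag{6.7}$$

Under prior $k$, the $\xi_{lj}$ are independent. Each has the law $\pi_k$ of Lemma 6.2, with $\Delta=\Delta_l$ and $L=\lceil d\Lambda/s\rceil$. For large $m$ there are at most $m^{d/s}$ such coefficients.

*Step 3: regularity.* We have $\lambda=\lambda^0$ for $t\le l_0-1$, and $\lambda=\alpha^k$ for $t\ge l_1+1$. This gives i).

On the support of the $l$-th term, $y\le C\Lambda\le1/h_l$. Its derivatives of order $n$ in $x$ are therefore $O(\Delta_lh_l^{-n})$, and its $\|\cdot\|_s$ norm is $O(\Delta_lh_l^{-s})=O(\Lambda^{-2})$. There are $O(\Lambda)$ levels. The last term of (6.7) has norm $O(\varepsilon\Lambda^{\lceil s\rceil})$. So $\sup_y\|\lambda-\lambda^0\|_s\to0$, and the distribution belongs to $\mathcal F$.

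The perturbation is bounded by a negative power of $m$. Hence $S(y|x)\asymp e^{-t}$ for $t\le l_1+1$, uniformly over all values $|\xi_{lj}|\le\Delta_l$.

Because both families sum to one,

$$\lambda-\alpha^k=\lambda^0-\alpha^0+\psi\Big\{\sum_{l=l_0}^{l_1}\chi(t-l)\sum_j(\xi_{lj}-k\varepsilon)\phi_{lj}-k\varepsilon\sum_{l<l_0}\chi(t-l)\Big\}.$$

The difference $\lambda^0-\alpha^0$ vanishes outside a fixed range of $y$, on which $S$ has not been changed. By (6.5), it follows that $K_\beta\le K_\beta^0+C/\Lambda+K'$, where

$$K'(x)=C\sum_{l=l_0}^{l_1}e^{\beta l}\sum_j|\xi_{lj}-k\varepsilon|\,\phi_{lj}(x).$$

If $r\ge1$, then $K'=0$. If $r<1$, then for each $x$ the prior expectation of $K'(x)^r$ is at most

$$C\sum_le^{\beta rl}\Delta_l^r\,\frac{L^2\varepsilon}{\Delta_l}=C\sum_lL^2\Lambda^{-4}\le\frac C\Lambda.$$

So ii) holds with prior probability tending to one, under either prior.

*Step 4: the mixtures are close.* We pass from prior 0 to prior 1 by changing the law of one coefficient at a time, and then changing $k$ in (6.7).

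Fix all coefficients except $\xi=\xi_{lj}$, and let $P_*$ and $\lambda_*$ correspond to $\xi=0$. Put $G=\psi\,\chi(t-l)\phi_{lj}$. The likelihood ratio of one observation is

$$\mathcal L_\xi=\Big(1+\xi\frac{G(x,y)}{\lambda_*(x,y)}\Big)\exp\Big(-\xi\int_0^yG(x,y')\,dy'\Big).$$

Both $G$ and its integral are bounded. Thus $\mathcal L_\xi$ is entire in $\xi$, and $E_*\mathcal L_\xi=1$ for all complex $\xi$, since this holds for small real $\xi$. For $|\xi|\le1$ we have $|\mathcal L_\xi-1|\le C|\xi|$. Moreover, $\mathcal L_\xi=1$ outside the event $\{\phi_{lj}(x)\ne0,\ t\ge l-1\}$, whose probability is at most $Ch_l^de^{-l}$. On the circle $|\xi|=2\Delta_l$, (6.6) gives

$$E_*\Big|\prod_{i=1}^m\mathcal L_\xi(X_i,Y_i)\Big|^2=\big(1+E_*|\mathcal L_\xi-1|^2\big)^m\le e^{CI_l}\le4.$$

By Cauchy's formula, the coefficient of $\xi^n$ in this product has $L^1(P_*^m)$ norm at most $2(2\Delta_l)^{-n}$. The moments of $\pi_0$ and $\pi_1$ agree for $n\le2L$, and differ by at most $2\Delta_l^n$ otherwise. Changing the law of $\xi$ therefore moves the law of the sample by at most

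$$4\sum_{n>2L}2^{-n}=4^{1-L}$$

in $L^1$. This bound survives averaging over the other coefficients. All the changes together cost at most $m^{d/s}4^{1-L}$, which tends to zero.

Now fix all coefficients and change $k$ in (6.7). The two exponents $\lambda,\lambda'$ differ by $O(\varepsilon)$, and only where $t\ge l_1$. The Kullback–Leibler divergence between the two samples is

$$m\int_{\mathcal X}\int_0^\infty S(y|x)\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)dy\,dx\le Cm\varepsilon^2e^{-l_1},$$

which tends to zero by (6.5).

The total variation distance between the two mixtures thus tends to zero. Under one of them, the event in iii) has probability at least $1/2-o(1)$. By Step 3, some realization of that prior satisfies both ii) and iii). ■

**Proof of Theorem 3.1 ii).** Apply Proposition 6.3 to $\lambda^0=2+x_1$, for which $K_\beta^0=0$ and $\|\lambda^0\|_s\le3$. For small $\tau$, the resulting distribution belongs to $\mathcal P_r$. Take any $A>a'$. ■

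**Proof of Theorem 3.2.** Start from the same $P^0$. Obtain $P^n$ from $P^{n-1}$ by Proposition 6.3, with parameters $(\tau_n,m_n)$. Choose these successively so that $\tau_n$ decreases, $\sum_n\tau_n$ is as small as we wish, and

$$m_ne^{-1/\tau_{n+1}}\le1/15,\qquad\varepsilon_{m_{n+1}}\le\varepsilon_{m_n}/5.$$

The exponents $\lambda^n$ converge uniformly, and they are eventually constant in $n$ on each bounded range of $y$. Their limit $\lambda$ is therefore infinitely differentiable. It satisfies Assumption 2 and tends to $\alpha_\varphi$ uniformly as $y\to\infty$, where $\varphi=\lim\varphi^n$.

Taking limits at each fixed $y$ gives $K_\beta\le\liminf K_\beta^n$. By Fatou's lemma, $\mathcal N(K_\beta)\le\sum_n\tau_n$. So the limiting distribution $P$ belongs to $\mathcal P_r$, and $K_\beta(x^*)\le M$.

The distributions $P$ and $P^n$ coincide on $\{Y\le1/\tau_{n+1}\}$, and $\lambda\ge1$. Their samples of size $m_n$ are therefore within $1/15$ in total variation. Also $|\varphi-\varphi^n|\le\varepsilon_{m_n}/4$. Hence, for every $n$,

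$$P\big(|\tilde\varphi_{m_n}-\varphi|\ge\varepsilon_{m_n}/4\big)\ge\frac25-\frac1{15}=\frac13.$$

Any $A>a'$ gives the result. ■

### 6.4 Proof of Theorem 3.3

*False claims disappear.* By Hoeffding's inequality, conditionally on the number of exceedances, each margin fails with probability at most $2m^{-6}$. By the Borel–Cantelli lemma, almost surely no true claim is discarded for large $m$. A false claim violates one inequality (4.1) strictly. By the strong law of large numbers, it is discarded for all large $m$.

*True claims accept $v^*$.* The quantity $\bar\mu_y(Q')$ is a weighted average of the continuous function $\mu_y$ over $Q'$. Let $Q'$ shrink to a point in (4.1), and then let $y'\to\infty$. This shows that the cube of a true claim is contained in

$$F_{N,b}=\{x:|\mu_y(x)-\mu_\infty(x)|\le Ne^{-by}\text{ for all integers }y\ge0\}.$$

So Lemma 6.1 applies with $\Delta=1$ and $B=N\varepsilon$. By part i) and the Borel–Cantelli lemma, the acceptance set of this claim almost surely contains $v^*$ for large $m$.

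*Some true claim is informative.* Fix a rational $\kappa'<(2+1/\beta)^{-1}$. The sets $F_{N,b}$ are closed, and the sets

$$O_b=\{x:g'(\theta_0^Tx)\ne0,\ \kappa'(2+\alpha(x)/b)<1\}$$

are open in $\mathcal X$. A point $x\in\mathcal G_\beta$ with $g'(\theta_0^Tx)\ne0$ belongs to $F_{N,b}\cap O_b$ for a rational $b$ slightly below $\beta\alpha(x)$ and some integer $N$. These countably many sets cover a non-meagre set, so one of them is dense in a non-empty open set $U$. Then $U\subset F_{N,b}$ and $U\cap O_b\ne\emptyset$. Choose a rational cube $Q\subset U\cap O_b$.

Since $\mu_\infty$ is Lipschitz, for $Q'\subset Q$ and $y\le y'$ we have

$$|\bar\mu_y(Q')-\bar\mu_{y'}(Q')|\le2Ne^{-by}+C\operatorname{diam}Q'.$$

Thus the claim $(Q,N',b,\kappa')$ is true for some $N'$.

On $Q$, the differences $\mu_y-\mu_\infty$ are uniformly summable in $y$, and each $S(y|\cdot)$ is continuous and positive. Since $S(y+1|x)=\{1-\mu_y(x)\}S(y|x)$, we get $S(u|x)\ge c\,e^{-\alpha(x)u}$ on $Q$. Therefore

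$$m\varepsilon^2\inf_QS(u|\cdot)\ge c\,m^{1-\kappa'(2+\max_Q\alpha/b)},$$

and the exponent is positive because $Q\subset O_b$. Also $|g'(\theta_0^Tx)|$ is bounded away from zero on $Q$. By Lemma 6.1 ii), almost surely for large $m$, every $v$ in the acceptance set of this claim satisfies $\ell(v,\theta_0)\le Cm^{-\kappa'}\Lambda$.

*Conclusion.* Let $n_0$ be the rank of this claim. Almost surely for large $m$, the claims of rank at most $n_0$ that survive are exactly the true ones, and all of them accept $v^*$. The intersection in Step 3 therefore continues at least to rank $n_0$. Hence $\ell(\check\theta,\theta_0)\le Cm^{-\kappa'}\Lambda$. As $\kappa'$ is an arbitrary rational below $(2+1/\beta)^{-1}$, the factor $\Lambda$ can be dropped. ■

### 6.5 Proof of Theorem 3.4

By Theorem 3.3, $\sup|\check H-H|=o(\varepsilon)$ almost surely. We condition on the observations with odd indices. For large $m$ we have $H\le\check H+\varepsilon$, and $\check H+\varepsilon\to H$ uniformly. As in Section 6.4, true claims are eventually kept, and each false claim is eventually discarded.

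For a true claim, shrinking $Q'$ and letting $y'\to\infty$ gives $|\mu_y-\mu_\infty|\le N(e^{-by}+H)$ on $Q$. Also $|\mu_\infty(x)-\mu_\infty(x_0)|\le CH(x)$. Hence $|\mu_u-\mu_\infty(x_0)|\le C\varepsilon$ on the slab of this claim. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for large $m$,

$$|\bar W-\mu_\infty(x_0)|\le\varepsilon\Lambda\tag{6.8}$$

whenever the slab holds at least $\varepsilon^{-2}$ exceedances.

It remains to find one true claim whose slab eventually holds that many. Let $\Pi$ be the intersection of the hyperplane $\{H=0\}$ with the interior of $\mathcal X$. On $\Pi$ we have $\alpha=\alpha(x_0)$. Choose a rational $b<\beta\alpha(x_0)$ with $\kappa'(3+\alpha(x_0)/b)<1$.

Since $\mathcal G_\beta=\mathcal X$, the closed sets $F_{N,b}$, $N\ge1$, cover $\Pi$. By Baire's theorem applied in $\Pi$, there are an integer $N$ and an open ball $U\subset\mathcal X$, centered on $\Pi$, such that $U\cap\Pi\subset F_{N,b}$. Take a rational cube $Q\subset U$ whose interior contains the center of $U$.

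The orthogonal projection $x'$ of a point $x\in Q$ on the hyperplane lies in $U\cap\Pi$, and $\|x-x'\|=H(x)$. Since $\lambda(\cdot,y)$ is Lipschitz uniformly in $y$,

$$|\mu_y(x)-\mu_\infty(x_0)|\le Ne^{-by}+RH(x),\qquad S(u|x)\ge e^{-RuH(x)}S(u|x').$$

The first inequality shows that $(Q,N',b)$ is true for some $N'$. The second shows that $S(u|x)\ge c\,e^{-\alpha(x_0)u}$ on the slab, because $uH(x)\to0$ uniformly there.

The slab contains $\{x\in Q:H(x)\le\varepsilon/2\}$, whose volume is at least $c\varepsilon$. Its expected number of exceedances is therefore at least $c\,m^{1-\kappa'-\kappa'\alpha(x_0)/b}$. This exceeds $\varepsilon^{-2}$ by a power of $m$. By Chernoff's bound, the claim almost surely qualifies for all large $m$.

The rank of the selected claim is thus eventually bounded, so this claim is eventually true and satisfies (6.8). Since $\gamma(x_0)=-1/\log\{1-\mu_\infty(x_0)\}$ and $0<\mu_\infty(x_0)<1$, the theorem follows. ■

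## References

Antos, A., Györfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 83:91–100.

Beirlant, J. and Goegebeur, Y. (2004). Local polynomial maximum likelihood estimation for Pareto-type distributions. *J. Multivariate Anal.*, 89:97–118.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1:862–871.

Daouia, A., Gardes, L., Girard, S., and Lekina, A. (2011). Kernel estimators of extreme level curves. *TEST*, 20:311–333.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.*, 22:106–117.

Gardes, L. (2018). Tail dimension reduction for extreme quantile estimation. *Extremes*, 21:57–95.

Gardes, L. and Podgorny, A. (2025). Dimension reduction for the estimation of the conditional tail index. *Scand. J. Stat.*

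Goldie, C. M. and Smith, R. L. (1987). Slow variation with remainder: theory and applications. *Quart. J. Math. Oxford*, 38:45–71.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, 12:1079–1084.

Hambuckers, J., Heuchenne, C., and Lopez, O. (2016). A semiparametric model for Generalized Pareto regression based on a dimension reduction assumption. Preprint.

Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *J. Econometrics*, 64:241–278.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35:73–101.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

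Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

Oxtoby, J. C. (1980). *Measure and Category*. Second edition. Springer, New York.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053.

Wang, H. and Tsai, C.-L. (2009). Tail index regression. *J. Amer. Statist. Assoc.*, 104:1233–1240.

Yang, T. T. (2026). Testing tail-index homogeneity via exceedance–covariate independence. arXiv:2610.21019.

Yoshida, T. (2022). Single-index models for extreme value index regression. arXiv:2203.05758.
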